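\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Low-Power Feedback Capacity of Additive Channels Driven by ARMA Noise with Unstable Zeros and Known Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the low-power asymptotics of the feedback capacity of additive channels whose autoregressive moving average (ARMA) noise has a known initial state, at least one unstable zero, and no zero on the unit circle. The poles are arbitrary, and the IID innovations may have any density of finite variance and finite differential entropy. As the power $\kappa$ tends to zero, the capacity is $R_0+(1+o(1))\Phi(\gamma^2\kappa)$. Here $R_0$ is the sum of the logarithms of the moduli of the unstable zeros, $\gamma$ is the norm of the strictly anticausal part of the inverse noise filter, and $\Phi(D)$ is the largest entropy increase obtainable by displacing one innovation by mean square $D$. It follows that (i) the gain over $R_0$ is asymptotic to $\gamma\sqrt{J\kappa}$ if the innovations have finite Fisher information $J$, (ii) it is asymptotic to an explicit multiple of $\kappa^{1/3}$ if they are uniform, and (iii) linear feedback codes obtain asymptotically at most the fraction $(JK_W)^{-1/2}$ of the gain in case (i), where $K_W$ is the innovation variance, and a vanishing fraction in case (ii).
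\end{abstract}

\section{Introduction}

We study the additive channel with noiseless feedback
\begin{equation}
Y_t=X_t+V_t,\quad X_t=e_t(M,Y^{t-1}),\quad t=1,\dots,n,\qquad \frac1n\E\sum_{t=1}^nX_t^2\le\kappa ,
\end{equation}
where the message $M$ is uniform and independent of the noise. The feedback capacity $C(\kappa)$ is the supremum of the rates, in nats, that are achievable with vanishing average error probability. Differential entropy is denoted by $h$.

Louka, Kourtellaris and Charalambous \cite{lkc} consider the Gaussian ARMA$(a,c)$ noise $V_t=cV_{t-1}+W_t-aW_{t-1}$, $c\ne a$, with a known initial state, and they allow the zero $a$ to be unstable. For $|a|>1$, their achievable rate for IID inputs is $\log|a|+O(\kappa)$ as $\kappa\to0$. Thus a positive rate survives at arbitrarily small power. This suggests two questions.

1) How much does a small amount of power add to this rate when there is feedback?

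2) How does the answer depend on the distribution of the innovations $W_t$?

We answer both for noise of any finite order. With $z$ denoting the unit delay, let
\begin{equation}
c(z)V_t=a(z)W_t,\qquad a(z)=\prod_i(1-a_iz),\qquad c(z)=\prod_j(1-c_jz),
\end{equation}
where $a(z),c(z)$ are coprime real polynomials, and let $d$ be the larger of their degrees. The following assumptions hold throughout.

(A1) The $W_t$, $t\ge1$, are IID copies of a random variable $W$ with density $p$, mean zero, variance $K_W<\infty$, and $h(W)>-\infty$.

(A2) $|a_i|\ne1$ for every $i$, and $|a_i|>1$ for some $i$.

(A3) The initial state is known to the encoder and the decoder. Subtracting its response, we take all signals to be zero for $t\le0$.

\subsection{Literature Review}

{\it 1) Gaussian noise.} Cover and Pombra \cite{cp} gave a multi-letter formula for feedback capacity. Stable ARMA noise is treated in \cite{ykt,kim06,kim10}, and recently in \cite{fs,sh}, where linear codes of Schalkwijk--Kailath type \cite{sk} are shown to be optimal. Sabag, Kostina and Hassibi \cite{skh} express the capacity as a convex program, allowing unstable poles. They assume that the Riccati recursion of the noise converges to its stabilizing solution, which fails under (A2) and (A3). The closed-form feedback formula of \cite{lkc} concerns $|c|>1$ and powers above a threshold.

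The closest result is the remark following \cite[Theorem~3]{skh}. It states that the capacity equation for first-order Gaussian moving average noise remains valid for $|a|>1$ when the initial state is deterministic. For $K_W=1$ and $x=e^{C(\kappa)}$, that equation is $\sqrt{x^2-1}\,(1-|a|/x)=\sqrt\kappa$. Its expansion at $\kappa=0$ is the Gaussian case, with $c=0$, of (\ref{first}) below.

{\it 2) Unstable zeros and side information.} A disturbance of finite dimension can raise the output entropy rate of a filter by the sum of the logarithms of the moduli of its unstable zeros. Derpich, M\"uller and {\O}stergaard \cite{dmo} prove this for a broad class of inputs, so the constant term in our formula is a known effect. Lapidoth, Wang and Yan \cite{lwy} treat white Gaussian noise with feedback and a noncausal helper. Their formula also behaves like a constant plus a multiple of $\sqrt\kappa$.

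{\it 3) Non-Gaussian noise.} Kim \cite{kim06} notes that the rate of his linear code depends only on the noise covariance. Piera \cite{piera} studies the largest entropy of a sum of dependent input and noise, which is the function $\Phi$ below, and discusses its relation to feedback. The Lagrangian form of this maximization is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{jko}. Polyanskiy and Wu \cite{pw} use the Wasserstein continuity of entropy in converses for interference channels. We know of no earlier matching bounds on the feedback gain for ARMA noise with general innovations.

\subsection{Main Problem: Results and Comparisons}

\begin{problem}\label{prob}
Assume (A1)--(A3), and let $R_0\triangleq\sum_{|a_i|>1}\log|a_i|$.\\
(a) Find $C(\kappa)-R_0$ up to a factor $1+o(1)$ as $\kappa\to0$.\\
(b) How much of this gain can linear feedback codes, or codes without feedback, obtain?
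\end{problem}

Expand the inverse noise filter on the unit circle, and define
\begin{align}
&G(z)\triangleq\frac{c(z)}{a(z)}=\sum_{k\in\mathbb Z}g_kz^{-k},\qquad \gamma^2\triangleq\sum_{k\ge1}g_k^2,\qquad \gamma_m^2\triangleq\sum_{k=1}^mg_k^2,\\
&\Phi(D)\triangleq\sup\big\{h(W')-h(W):\ \E(W'-W)^2\le D\big\}.\label{Phi}
\end{align}
The supremum is over joint distributions of $(W,W')$. The $g_k$ decay exponentially, and $\gamma>0$ because $G$ has a pole in the unit disc. Theorem~\ref{main} answers Problem~\ref{prob}.(a):
\begin{equation}
C(\kappa)=R_0+(1+o(1))\,\Phi(\gamma^2\kappa),\qquad\kappa\to0 .
\end{equation}
For example, for ARMA$(a,c)$ noise with $|a|>1$ we have $g_k=-(1-c/a)a^{-k}$ for $k\ge1$. If the innovations have finite Fisher information $J$, the result is
\begin{equation}\label{first}
C(\kappa)=\log|a|+\frac{|a-c|}{|a|\sqrt{a^2-1}}\sqrt{J\kappa}+o(\sqrt\kappa).
\end{equation}
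For uniform innovations the gain is of order $\kappa^{1/3}$ (Theorem~\ref{closed}). Theorem~\ref{linear} gives upper bounds for Problem~\ref{prob}.(b). It shows that, among distributions with finite $J$, linear codes can attain the leading term of the gain only in the Gaussian case.

To see where the formula comes from, pass the output through the stable, noncausal filter $G$. Apart from boundary terms, this gives $W_t+\sum_kg_kX_{t+k}$. The inputs with $k\ge1$ are chosen after the encoder has learned $W_t$. The encoder can therefore displace $W_t$ by an amount $x$ of its choice, at energy cost $x^2/\gamma^2$. In doing so it also displaces the neighbouring innovations by comparable amounts. The work is to show that this side effect neither helps nor hurts to leading order, with no regularity assumption on $p$. We show that the optimal displacement varies slowly outside a set of probability $O(\Phi)$. Two nearby innovations fall in this set with probability $O(\Phi^2)$, which is negligible.

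\section{Characterization of Feedback Capacity at Low Power}

\subsection{Finite Block Length Bounds}

Let $\bz$ be the cyclic delay on $\R^n$, and let $\bG=G(\bz)$. Thus $(\bG x)_t=\sum_kg_kx_{t+k}$, with indices modulo $n$. For a random vector $\Delta\in\R^n$, put
\begin{equation}
\Psi_n(\Delta)\triangleq\frac1nh(W^n+\Delta)-h(W).
\end{equation}
The sequence $U=c(z)Y=c(z)X+a(z)W$ is a causal and causally invertible function of the output. Its cyclic version $\widetilde U^n=c(\bz)X^n+a(\bz)W^n$ satisfies
\begin{equation}\label{cyc}
\widetilde U_t=U_t\ \ (t>d),\qquad \widetilde U^n=a(\bz)(W^n+\bG X^n),\qquad \log|\det a(\bz)|=\sum_i\log|1-a_i^n|=nR_0+o(1).
\end{equation}
By (A3), the pairs $(M,Y^{t-1})$ and $(M,W^{t-1})$ determine each other. In the next two lemmas $\kappa>0$ is fixed and $n\to\infty$.

\begin{lemma}\label{upper}
There is a random vector $\zeta$, independent of $(M,W^n)$ and with $\E\|\zeta\|^2=O(1)$, such that every feedback code satisfies
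\[
I(M;Y^n)\le nR_0+n\Psi_n(\bG X^n+\zeta)+O(\log n).
\]
\end{lemma}

\begin{proof}
The chain rule gives $I(M;Y^n)=h(U^n)-nh(W)$. Since $U_1,\dots,U_d$ have variance $O(n)$, we have $h(U^n)\le h(U_{d+1}^n)+O(\log n)$. Let $\xi$ be independent of $(M,W^n)$, standard Gaussian in its first $d$ coordinates and zero elsewhere. Then $h(U_{d+1}^n)\le h(\widetilde U^n+\xi)+O(1)$. Take $\zeta=a(\bz)^{-1}\xi$ and apply (\ref{cyc}). By (A2), the norm of $a(\bz)^{-1}$ is bounded in $n$.
\end{proof}

As in \cite{sk}, the next construction puts the message in the first inputs of a block.

\begin{lemma}\label{lower}
Let $\kappa'<\kappa$. For each large $n$, let $X^n$ be such that $X_t$ is a function of $W_{d+1}^{t-1}$, $X_t=0$ unless $2d<t\le n-d$, and $\E X_t^2\le\kappa'$. Then $C(\kappa)\ge R_0+\limsup_n\Psi_n(\bG X^n)$.
\end{lemma}

\begin{proof}
Divide time into blocks of length $n$, and identify a sequence in a block with the polynomial $\sum_tx_tz^{t-1}$. By coprimality, $(x,w)\mapsto cx+aw$ is a bijection from pairs of polynomials of degree less than $d$ onto polynomials of degree less than $2d$.

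The last $d$ inputs of every block will be zero. The preceding block therefore contributes to $U$ a polynomial $\tau$ of degree less than $d$, which is linear in the last $d$ innovations of that block. The encoder knows $\tau$ and writes $\tau=cx^\circ+aw^\circ$. It sends $\Theta-x^\circ$ in the first $d$ positions, where $\Theta\in[0,1]^d$ is a code symbol, and $X_t$ in the remaining positions. The output of the block is
\[
U^n=\Xi+cX+aW_{d+1}^n\pmod{z^n},\qquad \Xi\triangleq c\Theta+a(W_1^d+w^\circ).
\]
Let $\Theta$ be uniform. Then $\Xi$ occupies the first $2d$ coordinates, is independent of $W_{d+1}^n$, and has a finite entropy that does not depend on $n$. Form $\widetilde U^n$ from the given $X^n$. It agrees with $U^n$ beyond coordinate $2d$, and its coordinates have bounded variance. Hence
\[
h(U^n)\ge h(U_{2d+1}^n)+h(\Xi)\ge h(\widetilde U^n)-O(1).
\]
Given $\Theta$, the vector $U^n$ is obtained from $(W_1^d+w^\circ,W_{d+1}^n)$ by adding to each coordinate a function of the earlier ones. So $h(U^n|\Theta)=nh(W)+O(1)$, and (\ref{cyc}) gives
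\[
I_n\triangleq I(\Theta;U^n)\ge nR_0+n\Psi_n(\bG X^n)-O(1).
\]

Use $k+1$ blocks, discard the first, and draw the code symbols IID. The pairs $(\Theta,U^n)$ of the remaining blocks form a stationary $1$-dependent sequence. Decode to the unique codeword whose single-block information densities sum to more than $k(I_n-\delta)$, where $\delta>0$. The transmitted codeword passes this test with probability tending to one, by the law of large numbers. Any other codeword is independent of the outputs, and passes with probability at most $e^{-k(I_n-\delta)}$ by Markov's inequality. For every codebook, the expected energy per block is at most $n\kappa'+O(1)$. Thus $I_n/n$ is achievable for all large $n$.
\end{proof}

\subsection{The Optimal Displacement of One Innovation}

Let $\omega(s)\triangleq s-1-\log s\ge0$. The first-order condition in the next lemma is that of \cite{jko}.

\begin{lemma}\label{opt}
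The function $\Phi$ is concave and strictly increasing, and $\Phi(D)\to0$ as $D\to0$. For $D>0$, the supremum in (\ref{Phi}) is attained by some $W^*$ with $W=S(W^*)$, where $S:\R\to\R$ is nondecreasing. The displacement $f(y)\triangleq y-S(y)$ satisfies $\E f(W^*)=0$ and $\E f(W^*)^2=D$. The density $q=e^{-\varphi}$ of $W^*$ is positive and absolutely continuous, and there is $\lambda>0$ such that $\varphi'=2\lambda f$ a.e. and
\begin{equation}\label{key}
\E\,\omega(S'(W^*))+\int q\,dS^{\rm s}=\Phi(D)-2\lambda D ,
\end{equation}
where $dS^{\rm s}$ is the singular part of the measure $dS$.
\end{lemma}

\begin{proof}
The feasible joint distributions form a weakly compact set, and $h$ is weakly upper semicontinuous when second moments are bounded. This gives attainment and the limit at zero. Mixing joint distributions shows that $\Phi$ is concave. Scaling $W$ gives $\Phi(D)\ge\log(1+\sqrt{D/K_W})$. Hence $\Phi$ is strictly increasing and has a supergradient $\lambda>0$ at $D$.

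Consequently, neither a translation of $W^*$ nor another coupling of the same marginals can have cost below $D$. This gives the two moments of $f$. It also shows that the coupling is the monotone one, $S=F^{-1}\circ F_*$, where $F,F_*$ are the distribution functions of $W,W^*$.

The variable $W^*$ maximizes $h(W')-\lambda\E(W'-W)^2$. Differentiate along $W'=W^*+s\xi(W^*)$, with $\xi$ smooth and compactly supported. This gives $\E\xi'(W^*)=2\lambda\E[f(W^*)\xi(W^*)]$. So $q$ is absolutely continuous on $\R$, and $q'=-2\lambda fq$. On the interval $\{0<F_*<1\}$ the function $f$ is locally bounded, so $q>0$ there. Near a finite right endpoint of this interval, $f$ would be bounded above and $q$ bounded away from zero, contradicting continuity. The left endpoint is treated likewise. Hence the interval is $\R$.

Differentiating $F\circ S=F_*$ gives $S'=q/(p\circ S)$ a.e., so $\E\log S'(W^*)=-\Phi(D)$. Since $fq$ is integrable, it tends to zero along sequences going to $\pm\infty$. Integration by parts along these sequences gives $\int q\,dS=1+\int fq'\,dy=1-2\lambda D$. These two identities give (\ref{key}).
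\end{proof}

From now on we write $\Phi=\Phi(D)$ and $\ell\triangleq\sqrt{D/\Phi}$. By (\ref{key}) and the monotonicity of $S$,
\begin{equation}\label{semi}
2\lambda\le\ell^{-2},\qquad \varphi(y+u)\le\varphi(y)+2\lambda f(y)u+\lambda u^2\quad\text{for all }y,u.
\end{equation}
The map $T\triangleq F_*^{-1}\circ F$ is locally absolutely continuous on $\{0<F<1\}$, and $T(S(y))=y$. Almost surely $W^*=T(W)$ and $T'(W)=1/S'(W^*)$. In particular, $\E\log T'(W)=\Phi$.

\begin{lemma}\label{good}
Let $0<\eta\le1/4$ and $N=2/\eta^2$. Call $y\in\R$ regular if
\[
|f(y)|\le\ell\quad\text{and}\quad|f(y+u)-f(y)|\le\eta|u|\ \text{ for all }|u|\le N\ell ,
\]
and let $B$ be the set of the other points. Then $\pi\triangleq\mathbb P(W^*\in B)\le C_\eta\Phi$, where $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
We have $\mathbb P(|f(W^*)|>\ell)\le\Phi$, so it suffices to treat $B'=B\cap\{|f|\le\ell\}$. Define the measure
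\[
d\sigma=|S'-1|\,1\{|S'-1|>\eta/2\}\,dy+dS^{\rm s}.
\]
The ratio $\omega(s)/|s-1|$ is bounded away from zero for $|s-1|>\eta/2$. So (\ref{key}) gives $\int q\,d\sigma\le C'_\eta\Phi$.

Every $y\in B'$ is the centre of a closed interval $Q$ with $0<|Q|\le2N\ell$ and $\sigma(Q)>\eta|Q|/4$. By Vitali's covering lemma, there are disjoint such intervals $Q_j$, with centres $y_j$, whose fivefold dilates $5Q_j$ cover $B'$. By (\ref{semi}), with $k_0=e^{5N+13N^2}$,
\[
q(y)\le k_0\,q(y+u)\qquad\text{for }y\in B',\ |u|\le5N\ell .
\]
Use this first at the points of $B'\cap5Q_j$, and then at $y_j$:
\[
\int_{B'\cap5Q_j}q\,dy\le5k_0|Q_j|\,q(y_j)\le\frac{20k_0^2}{\eta}\int_{Q_j}q\,d\sigma .
\]
Summing over $j$ completes the proof.
\end{proof}

Let $W_t^*=T(W_t)$, $f_t=W_t^*-W_t$ and $\beta_t=1\{W_t^*\in B\}$.

\begin{lemma}\label{dual}
Let $\Delta\in\R^n$ be any square-integrable random vector. Put $u_t=\Delta_t-f_t$ and $b_t=\ell/\eta^2+|f_t|/\eta$. Then
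\begin{equation}\label{dualeq}
\Psi_n(\Delta)\le(1+\eta^2)\Phi+\frac{\eta\,\E\|u\|^2}{n\ell^2}+\frac\lambda n\sum_{t=1}^n\E\big[2f_tu_t+\beta_t\min\{u_t^2,b_t^2\}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $L=1/(\eta\ell)$ and $\hat q(y)=\sup_xq(x)e^{-L|x-y|}$. Integrating the derivative of $x\mapsto q(x)e^{-L|x-y|}$ shows that
\[
\hat q(y)\le q(y)+\int\big(|q'(x)|-Lq(x)\big)^+e^{-L|x-y|}\,dx .
\]
Since $(s-L)^+\le s^2/(4L)$ and $\E\varphi'(W^*)^2=4\lambda^2D$, we obtain $\int\hat q\le1+2\lambda^2D/L^2\le1+\eta^2\Phi$.

By definition, $-\log\hat q(y+u)\le\min\{\varphi(y+u),\varphi(y)+L|u|\}$. Hence the remainder
\[
R(y,u)\triangleq-\log\hat q(y+u)-\varphi(y)-2\lambda f(y)u
\]
has the following three bounds, where $b(y)=\ell/\eta^2+|f(y)|/\eta$.

(i) $R\le\lambda u^2$ always, by (\ref{semi}).

(ii) If $|u|\ge b(y)$, then $R\le(L+2\lambda|f(y)|)|u|\le\eta u^2/\ell^2$.

(iii) If $y$ is regular and $|u|\le b(y)$, then $|u|\le N\ell$, and so $R\le\eta\lambda u^2$.

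Therefore $R(y,u)\le\eta u^2/\ell^2+\lambda1_B(y)\min\{u^2,b(y)^2\}$. Now $W_t+\Delta_t=W_t^*+u_t$, and
\[
h(W^n+\Delta)\le\sum_t\E\big[-\log\hat q(W_t^*+u_t)\big]+n\log\int\hat q .
\]
Since $\E\varphi(W^*)=h(W)+\Phi$, inequality (\ref{dualeq}) follows.
\end{proof}

\subsection{Feedback Capacity}

\begin{theorem}\label{main}
Under (A1)--(A3),
\[
\lim_{\kappa\to0}\frac{C(\kappa)-R_0}{\Phi(\gamma^2\kappa)}=1 .
\]
\end{theorem}

In both parts of the proof, we let first $n\to\infty$, then $\kappa\to0$, and then $\eta\to0$. Constants in $O(\cdot)$ do not depend on $n$, $\kappa$ or $\eta$. Constants in $O_\eta(\cdot)$ may depend on $\eta$.

\begin{proof}[Proof of the converse part]
Take $D=\gamma^2\kappa$ and $\eta\le\min\{1/4,\gamma/2\}$. Choose $m$ with $\sum_{|k|>m}|g_k|\le\eta$, so that $\gamma_m^2\ge\gamma^2/2$. By appending $m$ idle channel uses to a code, we may assume that $X_t=0$ for $t>n-m$. By Fano's inequality and Lemma~\ref{upper}, it suffices to bound $\Psi_n(\Delta)$ for $\Delta=\bG X^n+\zeta$. We use (\ref{dualeq}), with all indices modulo $n$. For large $n$ we have $\E\|u\|^2=O(nD)$, so the second term there is $O(\eta\Phi)$.

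{\it Step 1: Clusters of exceptional innovations.} Let $\iota_t=\beta_t\prod_{k=1}^m(1-\beta_{t-k})$. By independence and Lemma~\ref{good},
\begin{equation}\label{cluster}
\lambda\,\E[(\beta_t-\iota_t)b_t^2]\le\lambda m\pi\Big(\frac{2\pi\ell^2}{\eta^4}+\frac{2D}{\eta^2}\Big)=O_\eta(\Phi^2).
\end{equation}
It remains to bound $\sum_t\E[2f_tu_t+\iota_tu_t^2]$.

{\it Step 2: Causality.} Write $\Delta_t=A_t+P_t+\rho_t$, where
\[
A_t=\sum_{k=1}^mg_kX_{t+k},\qquad P_t=\sum_{k=-m}^0g_kX_{t+k},\qquad \E\|\rho\|^2=O(\eta^2nD).
\]
Because the last $m$ inputs vanish, $P_t$ is a function of $(M,W^{t-1})$. Define the comparison input and its effect by
\[
\widehat X_t=\gamma_m^{-2}\sum_{k=1}^mg_kf_{t-k},\qquad \widehat A_t=\sum_{k=1}^mg_k\widehat X_{t+k}=f_t+P'_t .
\]
Here $P'_t$ is a linear combination of the $f_s$ with $s\ne t$. Thus $P_t+P_t'$ is independent of $W_t$. Also $\E\|P+P'\|^2=O(nD)$ and $\gamma_m^2\E\|\widehat X\|^2=nD$. Since $\E f_tP_t=0$,
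\begin{equation}\label{lin}
\sum_t\E f_tu_t=\gamma_m^2\,\E\langle X,\widehat X\rangle-nD+O(\eta nD).
\end{equation}

{\it Step 3: Isolated exceptional innovations.} We have $u_t=(A_t-\widehat A_t)+(P_t+P_t')+\rho_t$. The windows $\{t+1,\dots,t+m\}$ with $\iota_t=1$ are disjoint. The Cauchy--Schwarz inequality and independence give, respectively,
\[
\sum_t\iota_t(A_t-\widehat A_t)^2\le\gamma_m^2\|X-\widehat X\|^2,\qquad \sum_t\E[\iota_t(P_t+P_t')^2]\le\pi\,\E\|P+P'\|^2 .
\]
Since $\E\|X-\widehat X\|^2=O(nD)$, Minkowski's inequality yields
\begin{equation}\label{quad}
\sum_t\E\,\iota_tu_t^2\le\gamma_m^2\,\E\|X-\widehat X\|^2+O\big((\eta+\sqrt\pi)nD\big).
\end{equation}
Add twice (\ref{lin}) to (\ref{quad}). The inner products cancel, leaving
\[
\sum_t\E[2f_tu_t+\iota_tu_t^2]\le\gamma_m^2\,\E\|X\|^2-nD+O\big((\eta+\sqrt\pi)nD\big).
\]
The power constraint gives $\gamma_m^2\E\|X\|^2\le nD$. Using (\ref{cluster}) and $2\lambda D\le\Phi$, we conclude that
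\[
C(\kappa)-R_0\le\Phi\big(1+O(\eta)+O_\eta(\sqrt\Phi)\big).
\]
Let $\kappa\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the direct part]
Fix $\varepsilon\in(0,1/2)$ and $m$ with $\gamma_m^2\ge(1-\varepsilon)\gamma^2$. All constants may depend on these. Take $D=(1-\varepsilon)\gamma_m^2\kappa$, and write
\[
G(z)\,\gamma_m^{-2}\sum_{k=1}^mg_kz^k=1+\sum_{j\ne0}e_jz^j,\qquad \bE\triangleq\sum_{j\ne0}e_j\bz^j .
\]
Let $\eta<\varepsilon/2$, and choose $r$ with $\sum_{|j|>r}|e_j|\le\eta$.

{\it Step 1: A bounded displacement.} Define
\[
\chi(x)=(1-\varepsilon)\int_0^xe^{-\varepsilon s^2/\ell^2}ds,\qquad \psi(w)=\chi(T(w)-w)-\E\chi(f_1),\qquad \widehat T(w)=w+\psi(w).
\]
Then $0<\chi'<1$, $|\chi|\le\ell/\sqrt\varepsilon$, $\E\psi(W)=0$ and $\E\psi(W)^2\le D$. With $\theta(w)=e^{-\varepsilon(T(w)-w)^2/\ell^2}$,
\[
\widehat T'=\varepsilon+(1-\varepsilon)(1-\theta+\theta T').
\]
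So $\widehat T'\ge\varepsilon$, and $\widehat T'$ lies between $1$ and $T'$. Concavity of the logarithm gives $\log\widehat T'\ge(1-\varepsilon)\log(\theta T')$, and $\E\log\theta(W)=-\varepsilon\Phi$. Hence
\begin{equation}\label{gain}
(1-\varepsilon)^2\Phi\le\E\log\widehat T'(W)=h(\widehat T(W))-h(W)\le\Phi .
\end{equation}
Put $\mu_t=1-1/\widehat T'(W_t)$. Since $1-\mu_t$ lies between $1$ and $S'(W_t^*)$, identity (\ref{key}) gives $\E\omega(1-\mu_t)\le\Phi$. Moreover, $\omega(1-\mu_t)=\log\widehat T'(W_t)-\mu_t$, and $\omega(s)\ge\varepsilon^2(s-1)^2/2$ for $s\le1/\varepsilon$. It follows that
\begin{equation}\label{mom}
|\E\mu_t|\le\Phi,\qquad \E\mu_t^2=O(\Phi),\qquad \E|\log\widehat T'(W)|=O(\sqrt\Phi).
\end{equation}

{\it Step 2: The channel input.} Let $\mathcal T=\{t:2d+r<t\le n-m-d\}$. Set $\alpha_t=0$ if $t\notin\mathcal T$, or if $\beta_t=\beta_s=1$ for some $s\in[t-r,t-1]$. Set $\alpha_t=1$ otherwise. The input is
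\begin{equation}\label{input}
X_t=\gamma_m^{-2}\sum_{k=1}^mg_kv_{t-k},\qquad v_t=\alpha_t\psi(W_t).
\end{equation}
For $t\in\mathcal T$, independence gives $\mathbb P(\alpha_t=0)\le r\pi^2$ and $\E[(1-\alpha_t)\psi(W_t)^2]\le r\pi D$. Therefore $\E X_t^2\le(1+O_\eta(\sqrt\Phi))D/\gamma_m^2\le(1-\varepsilon/2)\kappa$ for small $\kappa$. So Lemma~\ref{lower} applies, and
\begin{equation}\label{map}
W^n+\bG X^n=\widehat W^n+\bE v,\qquad \widehat W_t\triangleq W_t+v_t .
\end{equation}

{\it Step 3: A matrix estimate.} Call a diagonal matrix $\bM$ admissible if its entries satisfy $|M_t|\le1/\varepsilon$, and the indices with $|M_t|>4\eta$ are at cyclic distance greater than $r$ from each other. For such a matrix, let $\bA=\bE\bM$. Then $\bA^2=\bE\sum_{j\ne0}e_j\bM\bz^j\bM$. For $0<|j|\le r$, we have $|M_tM_{t-j}|\le4\eta(|M_t|+|M_{t-j}|)$. The other $j$ have total weight at most $\eta$. In the operator and Frobenius norms, this gives
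\begin{equation}\label{mat}
\|\bA\|=O(1),\qquad\|\bA^2\|=O(\eta),\qquad\|\bA^2\|_F=O(\eta)\|\bM\|_F .
\end{equation}
Take $\eta$ so small that $\|\bA^2\|\le1/2$. Then $\bI+\bA$ is invertible. For $j\ge3$, we have $|\tr\bA^j|\le\|\bA^2\|_F\|\bA^{j-3}\|\|\bA\|_F$. The power series of the logarithm therefore gives
\begin{equation}\label{det}
\log\det(\bI+\bA)=\tr\bA-\tfrac12\tr\bA^2+O(\eta)\|\bM\|_F^2 .
\end{equation}

{\it Step 4: Injectivity.} Let $w,w'\in S(\R)^n$ be two innovation vectors with the same pattern $\alpha^n$. Let $(v,\hat w)$ and $(v',\hat w')$ be the corresponding vectors in (\ref{map}). Write $v-v'=\bM(\hat w-\hat w')$, with $M_t=0$ if $\alpha_t=0$ or $w_t=w_t'$. Since $\widehat T'\ge\varepsilon$, we have $|M_t|\le1/\varepsilon$.

Suppose that $w_t=S(y)$ with $y$ regular, and let $w_t'=S(y')$. If $|y-y'|\le N\ell$, then
\[
|\psi(w_t)-\psi(w'_t)|\le\eta|y-y'|,\qquad |w_t-w_t'|\ge(1-\eta)|y-y'| .
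\]
Otherwise, the bound on $\chi$ and the monotonicity of $S$ give
\[
|\psi(w_t)-\psi(w'_t)|\le2\ell/\sqrt\varepsilon,\qquad |w_t-w_t'|\ge(1-\eta)N\ell\ge\ell/\eta^2 .
\]
In both cases $|\psi(w_t)-\psi(w_t')|\le2\eta|w_t-w_t'|$, and so $|M_t|\le4\eta$. By construction, the indices of $w$ with $\alpha_t=\beta_t=1$ are more than $r$ apart, also cyclically. Hence $\bM$ is admissible. The images of $w$ and $w'$ under (\ref{map}) differ by $(\bI+\bE\bM)(\hat w-\hat w')$, so they coincide only if $w=w'$.

{\it Step 5: The entropy.} Condition on $\alpha^n$. The map $w\mapsto\hat w$ acts coordinatewise and has a Lipschitz inverse. The map $\hat w\mapsto\hat w+\bE v$ is Lipschitz, and is injective on a set of full conditional probability by Step~4. Its Jacobian matrix is $\bI+\bA$, where now $\bA=\bE\bM$ with $M_t=\alpha_t\mu_t$. This $\bM$ is almost surely admissible, because $|\mu_t|\le|S'(W_t^*)-1|\le\eta$ when $\beta_t=0$. Let $H(\alpha^n)$ be the discrete entropy of $\alpha^n$. A change of variables gives
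\begin{align}
h(W^n+\bG X^n)&\ge h(W^n+\bG X^n\,|\,\alpha^n)\nonumber\\
&=nh(W)-H(\alpha^n)+\sum_t\E[\alpha_t\log\widehat T'(W_t)]+\E\log\det(\bI+\bA).\label{ent}
\end{align}
We estimate the last three terms. First, $\mathbb P(\alpha_t=0)=O_\eta(\Phi^2)$ on $\mathcal T$, so $H(\alpha^n)=O_\eta(n\Phi^2\log(1/\Phi))$.

Second, for $t\in\mathcal T$, independence, (\ref{gain}) and (\ref{mom}) give
\[
\E[\alpha_t\log\widehat T'(W_t)]\ge(1-\varepsilon)^2\Phi-r\pi\,\E|\log\widehat T'(W)|\ge(1-\varepsilon)^2\Phi-O_\eta(\Phi^{3/2}).
\]

Third, the diagonal entries of $\bE$ all equal $\sum_{k\ne0}e_{kn}$, which tends to zero as $n\to\infty$. Hence $\tr\bA=o(n)$, and the terms $s=t$ contribute $o(n)$ to $\tr\bA^2=\sum_{s,t}\bE_{st}\bE_{ts}M_sM_t$. For $s\ne t$,
\[
|\E M_sM_t|\le(\E\mu_t)^2+2r\pi^2/\varepsilon^2=O_\eta(\Phi^2).
\]
By (\ref{det}) and (\ref{mom}), $\E\log\det(\bI+\bA)\ge-O(\eta n\Phi)-O_\eta(n\Phi^2)-o(n)$.

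Substituting in (\ref{ent}) and applying Lemma~\ref{lower}, we obtain
\[
C(\kappa)-R_0\ge\Phi(D)\big((1-\varepsilon)^2-O(\eta)-O_\eta(\sqrt\Phi)\big).
\]
By concavity, $\Phi(D)\ge(1-\varepsilon)^2\Phi(\gamma^2\kappa)$. Let $\kappa\to0$, then $\eta\to0$, and finally $\varepsilon\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{main} also holds if only the encoder knows the initial state. The encoder uses the state to compute the innovations. Given the inputs and innovations, the state affects only $U_1,\dots,U_d$, and the decoder of Lemma~\ref{lower} discards the first block.
\end{remark}

\subsection{Closed-Form Formulas}

Let $J=\int(p')^2/p$ if $p$ has an absolutely continuous version on $\R$, and $J=\infty$ otherwise.

\begin{theorem}\label{closed}
Assume (A1)--(A3), and let $\kappa\to0$.\\
(a) $(C(\kappa)-R_0)/\sqrt\kappa\to\gamma\sqrt J\in(0,\infty]$.\\
(b) If $W$ is uniform on an interval, then
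\[
C(\kappa)=R_0+(3+o(1))\Big(\frac{\mathcal I^2\gamma^2\kappa}{12K_W}\Big)^{1/3},\qquad \mathcal I\triangleq\int_0^1\sqrt{s-1-\log s}\,ds\approx0.548 .
\]
\end{theorem}

\begin{proof}
(a) Let $\mathsf W_2$ be the quadratic Wasserstein distance. We use the known formula for the metric slope of entropy \cite[Section~10.4]{ags}: for $W$ of finite variance and finite entropy,
\[
\limsup_{\mathsf W_2(W',W)\to0}\frac{(h(W')-h(W))^+}{\mathsf W_2(W',W)}=\sqrt J .
\]
The maximizer of Lemma~\ref{opt} has $\mathsf W_2(W^*,W)^2=D$. So the left side equals $\limsup_{D\to0}\Phi(D)/\sqrt D$. By (\ref{key}), $2D\Phi'(D)\le\Phi(D)$ a.e. Thus $\Phi(D)/\sqrt D$ is monotone, and the limit exists. Apply Theorem~\ref{main}.

(b) By scaling, assume that the interval has length one, so that $12K_W=1$. Then $S$ is absolutely continuous, $S'=q$, and $\varphi''=2\lambda(1-e^{-\varphi})$. The density $q$ vanishes at infinity, since $q$ and $q'$ are integrable. Let $q_0$ be its maximum. There $\varphi'=0$ and $\varphi''\ge0$, so $q_0\le1$. Equality would force $\varphi\equiv0$, so $q_0<1$. Thus $\varphi$ is strictly convex, and
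\[
(\varphi')^2=4\lambda(\omega(q)-\omega_0),\qquad\omega_0\triangleq\omega(q_0).
\]
Substitute $s=q(y)$ on each side of the maximum. The conditions $\int q=1$ and $\E\varphi'(W^*)^2=4\lambda^2D$, and identity (\ref{key}), become
\[
\sqrt\lambda=\int_0^{q_0}\frac{ds}{\sqrt{\omega(s)-\omega_0}},\qquad \lambda^{3/2}D=\int_0^{q_0}\sqrt{\omega(s)-\omega_0}\,ds,\qquad \Phi=3\lambda D+\omega_0 .
\]
As $D\to0$, the third relation gives $q_0\to1$. The second then gives $\lambda^{3/2}D\to\mathcal I$. For $0<u<q_0$ we have $\omega(q_0-u)-\omega_0\ge(1-q_0)u+u^2/2$. So the first relation gives $\sqrt\lambda=O(\log\frac1{1-q_0})$. Hence $\omega_0$ is exponentially small in $\sqrt\lambda$, whereas $\lambda D\sim\mathcal I/\sqrt\lambda$. We conclude that $\Phi(D)\sim3\lambda D\sim3(\mathcal I^2D)^{1/3}$. Apply Theorem~\ref{main}.
\end{proof}

By the Cram\'er--Rao inequality, $JK_W\ge1$, with equality only for Gaussian $W$. For Laplace innovations $JK_W=2$, so the gain is asymptotically $\sqrt2$ times the Gaussian gain at the same variance.

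\subsection{Linear Feedback Codes and Nonfeedback Codes}

Call a code linear if $X_t=Z_t(M)+\sum_{s<t}\Gamma_{t,s}W_s$, with nonrandom $\Gamma_{t,s}$ and arbitrary functions $Z_t$. This is equivalent to the form used in \cite{cp}, with an arbitrary message part. Let $C^{lin}(\kappa)$ be the supremum of the rates achievable by linear codes, and $C^{nfb}(\kappa)$ the capacity without feedback.

\begin{theorem}\label{linear}
Assume (A1)--(A3). For every fixed $\delta>0$, as $\kappa\to0$,
\[
C^{lin}(\kappa)\le R_0+(1+o(1))\big(\gamma\sqrt{\kappa/K_W}+\Phi(\delta\kappa)\big),\qquad C^{nfb}(\kappa)\le R_0+(1+o(1))\Phi(\delta\kappa).
\]
In particular, the following hold.\\
(a) If $J<\infty$, then $C^{lin}(\kappa)\le R_0+\gamma\sqrt{\kappa/K_W}+o(\sqrt\kappa)$ and $C^{nfb}(\kappa)\le R_0+o(\sqrt\kappa)$.\\
(b) If $W$ is uniform, then $C^{nfb}(\kappa)\le C^{lin}(\kappa)\le R_0+o(\kappa^{1/3})$.
\end{theorem}

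\begin{proof}
Choose $\eta$, $m$ and $\Delta$ as in the converse part of Theorem~\ref{main}, but apply Lemma~\ref{dual} with $D=\delta\kappa$. Constants may now depend on $\delta$. For a linear code, $\Delta_t=k_tW_t+\Delta_t'$, where $\Delta'_t$ is independent of $W_t$ and $k_t=\sum_{t<s\le n-m}\bG_{ts}\Gamma_{s,t}$.

For these $s$, the difference $\bG_{ts}-g_{s-t}$ involves only coefficients $g_j$ with $|j|>m$. So $k_t^2\le(\gamma+\eta)^2\sum_s\Gamma_{s,t}^2$. The power constraint gives $K_W\sum_{s,t}\Gamma_{s,t}^2\le n\kappa$, and hence
\[
\frac1n\sum_t|k_t|\le(\gamma+\eta)\sqrt{\kappa/K_W}.
\]
Without feedback, every $k_t$ is zero.

Integration by parts gives $\E[\varphi'(W^*)W^*]=1$. So $2\lambda\E[f_tW_t]=1-2\lambda D\in[0,1]$. Using $u_t^2\le2\Delta_t^2+2f_t^2$, we get
\[
\lambda\,\E[2f_tu_t+\beta_tu_t^2]\le|k_t|+2\lambda\,\E[\beta_t\Delta_t^2]\le|k_t|+4\lambda\Big(\pi+\frac{\E[\beta_1W_1^2]}{K_W}\Big)\E\Delta_t^2 .
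\]
The factor in parentheses tends to zero with $\kappa$, by Lemma~\ref{good} and the integrability of $W^2$. Also $\lambda\E\|\Delta\|^2=O(n\Phi)$. Thus (\ref{dualeq}) gives
\[
\Psi_n(\Delta)\le\big(1+O(\eta)+o(1)\big)\Phi(\delta\kappa)+\frac1n\sum_t|k_t| ,
\]
where $o(1)$ refers to $\kappa\to0$. Apply Lemma~\ref{upper} and Fano's inequality, and let $\eta\to0$. Statements (a) and (b) follow from the asymptotics of $\Phi$ in the proof of Theorem~\ref{closed}, on letting $\delta\to0$.
\end{proof}

\section{Conclusion}

An unstable zero and a known initial state allow a feedback encoder to displace an innovation after observing it. Under (A1)--(A3), we showed that the resulting low-power gain is asymptotic to $\Phi(\gamma^2\kappa)$. The filter enters this gain only through $\gamma$, and the innovations only through the scalar problem (\ref{Phi}). The gain is attained by the nonlinear input (\ref{input}). Linear codes fall short for uniform innovations, and for all non-Gaussian innovations of finite Fisher information. The results are asymptotic in the power and rely on noiseless feedback. They do not determine the capacity at a fixed positive power, and they do not cover zeros on the unit circle.

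\end{document}
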